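# On Time Decomposition for Market Equilibria with Storage: Pairwise Structure, a Horizon-Free Linear Rate, and Parallel Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Market equilibria with storage are often computed by splitting the horizon into time blocks that are solved in parallel and then coordinated. We show that the number of coordination rounds need not depend on the horizon or on the conditioning of the data. Consider a convex competitive market with $K$ lossy storages, at a single node or on a transport network. We give a column generation method that reaches a duality gap of $\varepsilon$ times the market volume in $\lceil 16K^2\ln(2/\varepsilon)\rceil$ rounds. In each round, every block solves $O(K^4\log^2(2K/\varepsilon))$ independent local problems. Neither bound involves the number of periods, the number of blocks, or the market data, and the equilibrium need not be unique. The result follows from a general theorem for convex markets whose blocks are built from gross-substitutes agents and arbitrary two-good agents. A recursive version handles $T$ periods with $T^{1+o(1)}$ arithmetic operations in parallel time $T^{o(1)}$, provided that single periods can be solved in polynomial time and that their size and $\log(1/\varepsilon)$ are $T^{o(1)}$.

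*Key words and phrases.* Electricity markets, Storage, Gross substitutes, Decomposition, Linear convergence, Parallel computing.

## 1. Introduction

Without storage, a spot market can be cleared one period at a time. With storage, all periods form one optimization problem. If the horizon is cut into blocks, however, neighboring blocks share only the states of charge of the $K$ storages. Grübel et al. (2019) use this structure to solve very large equilibrium problems with a distributed alternating direction method of multipliers (ADMM). They also show that equilibria with several storages are in general not unique. Their method turns out to be sensitive to its penalty parameter and slow at high precision, and they close by asking for an algorithm that overcomes this, either for their model or for general convex problems.

The underlying question is whether few linking variables make time blocks easy to coordinate, however many blocks there are and however degenerate the data is. In this paper we prove that they do for storage markets, and for a considerably larger class of convex problems. The contribution has three parts.

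First, we identify the relevant structure. The profit that a time block forgoes at given prices is determined, up to a factor polynomial in $K$, by functions of only two prices each. This holds for every block built from agents that regard their goods as gross substitutes or that trade at most two goods.

Second, we turn this structure into a decomposition method. If each block has at most $k$ linking goods, it reaches relative gap $\varepsilon$ in $\lceil4k^2\ln(2/\varepsilon)\rceil$ rounds for substitutes, and in $\lceil4k^3\ln(2/\varepsilon)\rceil$ rounds for the whole class (Theorem 4.2). The number of local problems per block also depends only on $k$ and $\varepsilon$. The method has no parameter to tune, and the analysis uses neither smoothness nor strong convexity. Storage markets are the case $k=2K$ with substitutes.

Third, we apply the method recursively, so that the coordinator's work is also distributed. This gives almost-linear work and subpolynomial parallel time whenever single periods are tractable and their size and $\log(1/\varepsilon)$ are subpolynomial in $T$ (Theorem 5.1).

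The gap is measured relative to the market volume, an a priori bound that grows linearly with the horizon if the data per period is bounded. A fixed absolute accuracy thus adds $\log T$ to $\log(1/\varepsilon)$. As with ADMM, the balance equations are met up to a tolerance. Losses, self-discharge, convex operating costs, and transport networks are covered. DC load flow constraints and ramping limits are not.

Let us relate these results to earlier work. Linear convergence of ADMM is known (Boley 2013; Giselsson and Boyd 2017), at rates that depend on the data. Overlapping Schwarz methods have horizon-independent rates under uniform curvature and controllability conditions (Na et al. 2022). Price adjustment for substitutes converges linearly under bounds on the elasticities (Cole and Fleischer 2008). Temporally split Benders decomposition for energy systems is studied computationally by Sasanpour et al. (2025).

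The general methods that avoid condition numbers depend on the number $N$ of blocks. Interior-point methods need about $\sqrt{Nk}\,\log(1/\varepsilon)$ iterations (Nesterov and Nemirovskii 1994), and Dong et al. (2022) need about $Nk\log(1/\varepsilon)$ adaptively chosen oracle calls. Our bound for substitutes is smaller once $N$ is large compared with $k^3$. Fast sequential interior-point algorithms exist for small treewidth (Dong, Lee, and Ye 2021) and for sums of two-variable convex functions (Jiang et al. 2026). They also use polynomially many iterations.

The closest work is that of Axiotis et al. (2021). They minimize a separable function over a sum of submodular base polytopes at a rate that depends only on the size of the summands. To do so, they repeatedly replace each summand by a directed graph, using an approximation due to Devanur et al. (2013). We take the idea of repeated pairwise approximation from them. In market terms, their summands transfer goods without loss and without cost, so that one capacity describes each ordered pair of goods. With losses and costs, a pair is described by a convex function of two prices. Our main new step, Lemma 4.1, shows that polylogarithmically many local solutions represent such a function well enough if the price update is damped. The master problem is that of Dantzig and Wolfe (1960), and damping its prices is a known stabilization device (Wentges 1997).

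Section 2 states the model and Section 3 derives the structure of time blocks. Section 4 contains the method and the main theorem, and Section 5 treats parallel complexity. Section 6 concludes.

## 2. A Market Model with Storages

### 2.1. Markets and approximate equilibria

A *market* has a finite set $E$ of goods, a price box $B=\prod_{i\in E}B_i$ with nonempty closed intervals $B_i\subseteq[-1,1]$, and finitely many agents. Agent $a$ chooses $x_a$ from a nonempty compact convex set $X_a$. It has a continuous concave welfare $w_a(x_a)$ and an affine net supply $z_a(x_a)\in\mathbb R^E$, which vanishes outside the set $E_a$ of goods that it trades. We assume that a number $Z_a>0$ with
$$Z_a\ge 2\max_{x_a\in X_a}\bigl(|w_a(x_a)|+\|z_a(x_a)\|_1\bigr)$$
is given, and call $Z=\sum_aZ_a$ the *volume* of the market. The *profit function* of agent $a$ is the convex function
$$V_a(p)=\max_{x_a\in X_a}\ w_a(x_a)+p^\top z_a(x_a).$$
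We further set
$$L(x,p)=\sum_a\bigl(w_a(x_a)+p^\top z_a(x_a)\bigr),\qquad W(x)=\min_{p\in B}L(x,p),\qquad D(p)=\sum_aV_a(p).$$

We repeatedly use the minimax theorem: supremum and infimum of a continuous concave-convex function over two convex sets can be interchanged if one of the sets is compact (Sion 1958). In particular, $\max W=\min_BD$.

Since $|L|\le Z/2$, the *gap* $D(p)-W(x)$ lies in $[0,Z]$ for all $x$ and all $p\in B$. We call $(x,p)$ an *$\varepsilon$-equilibrium* if
$$D(p)-W(x)\le\varepsilon Z. \tag{1}$$

### 2.2. The storage market

There are $T$ periods and $K\ge1$ storages. The goods are electricity in period $t$ and the content of storage $\sigma$ in period $t$, denoted by $t$ and $(t,\sigma)$. Every agent chooses a number $x$ between zero and its capacity and is of one of the following types, where $\mathbf 1_i$ is the unit vector of good $i$.

| Agent | Welfare | Net supply |
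|---|---|---|
| Producer in period $t$ | $-c(x)$ | $x\,\mathbf 1_t$ |
| Consumer in period $t$ | $\int_0^xP(s)\,\mathrm ds$ | $-x\,\mathbf 1_t$ |
| Converter from $i$ to $j$ | $-c(x)$ | $x\,(e\,\mathbf 1_j-\mathbf 1_i)$ |

The cost $c$, the inverse demand $P$, and the efficiency $e$ depend on the agent. A consumer's capacity is any number exceeding the total supply capacity of its period.

A storage consists of three kinds of converters: charging from $t$ to $(t,\sigma)$, discharging from $(t,\sigma)$ to $t$, and, for $t<T$, holding from $(t,\sigma)$ to $(t+1,\sigma)$. All three belong to period $t$. A transport network is modeled by one electricity good per node and period and by two opposite converters per line and period.

**Assumption 1.** *All costs are continuous, convex, nondecreasing, and zero at zero. All efficiencies lie in $(0,1]$. All inverse demands are continuous and nonincreasing, and the currency unit is chosen so that $P(0)\le1/2$. The price box is $B=[-1,1]^E$.*

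With the imbalance $\xi(x)=\sum_az_a(x_a)$, we have $W(x)=\sum_aw_a(x_a)-\|\xi(x)\|_1$. The welfare problem is
$$W^*=\max\Bigl\{\sum_aw_a(x_a):\xi(x)=0\Bigr\}. \tag{2}$$
It includes Problem (9) of Grübel et al. (2019) with nonnegative production costs and storages that start and end empty. By their Theorems 2.1 and 2.2, the solutions of that problem are the competitive equilibria. The next result justifies definition (1).

**Proposition 2.1.** *Suppose Assumption 1 holds and let $(x,p)$ be an $\varepsilon$-equilibrium. Then,*
$$\sum_a\bigl(V_a(p)-w_a(x_a)-p^\top z_a(x_a)\bigr)\le\varepsilon Z,\qquad \|\xi(x)\|_1\le2\varepsilon Z,\qquad \sum_aw_a(x_a)\ge W^*-\varepsilon Z.$$
*If $w_a$ is $\beta$-strongly concave for all $a$ in a set $A$, then $\sum_{a\in A}|x_a-x_a^*|^2\le2\varepsilon Z/\beta$ for every solution $x^*$ of (2).*

*Proof.* The minimax theorem gives $W^*=\inf_{q\in\mathbb R^E}D(q)$. Let $\tilde q$ be the projection of $q$ onto $[0,1/2]^E$. We show that $D(\tilde q)\le D(q)$.

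A consumer's profit is nonincreasing in the price and zero for prices of at least $1/2$. A producer's profit is nondecreasing and zero for nonpositive prices. Neither increases under the projection.

A converter's profit is a nondecreasing function of $eq_j-q_i$ that vanishes for nonpositive arguments. If $q_i\ge1/2$ or $q_j\le0$, then $e\tilde q_j-\tilde q_i\le0$. Otherwise, $\tilde q_i\ge q_i$ and $\tilde q_j\le q_j$. So this profit does not increase either. Hence, $D(p^*)=W^*$ for some $p^*\in[0,1/2]^E$.

The first claim is $D(p)-L(x,p)\le\varepsilon Z$, which follows from (1). Next, $W(x)\ge D(p)-\varepsilon Z\ge W^*-\varepsilon Z$ gives the third claim. The second follows from
$$W^*\ge L(x,p^*)\ge W(x)+\tfrac12\|\xi(x)\|_1.$$
Finally, $x^*$ maximizes the separable function $L(\cdot,p^*)$, and $L(x,p^*)\ge W^*-\varepsilon Z$. Strong concavity gives the last claim. □

The following example shows that the ADMM of Grübel et al. (2019) cannot have an iteration bound that is independent of the number of blocks.

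**Example 2.2.** Consider $N\ge2$ blocks of one period each and one lossless storage. The storage capacity, its rates, and the generation capacity are $1$. Before rescaling the currency, production costs $2$ per unit in the first period and $5$ afterward. The inverse demand is $1-d$ in all periods but the last, where it is either $1-d$ or $4-d$. The optimal state of charge after the first period is $0$ in the first case and $1$ in the second.

With a fixed penalty parameter and a common starting point, an ADMM iteration passes information only between neighboring blocks. The first block therefore has the same first $N-1$ iterates in both cases. Each of them is off by at least $1/2$ in one of the cases.

## 3. The Pairwise Structure of Time Blocks

An agent has the *substitutes property* if its profit function is submodular, i.e.,
$$V_a(p\wedge q)+V_a(p\vee q)\le V_a(p)+V_a(q),\qquad p,q\in B,$$
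where $\wedge$ and $\vee$ are the componentwise minimum and maximum. This is the usual notion of gross substitutes for divisible goods; see Milgrom and Strulovici (2009).

We also use a weaker property. For $p^1,p^2,p^3\in B$, let $p^{\rm med}$ be their componentwise median and let $p^{\rm mid}=(p^1+p^2+p^3-p^{\rm med})/2$. The latter is the midpoint of their componentwise minimum and maximum, so both points lie in $B$. A function $V$ has the *median property* if always
$$V(p^{\rm med})+2V(p^{\rm mid})\le V(p^1)+V(p^2)+V(p^3). \tag{3}$$
An agent has this property if its profit function does. Inequalities of this form are called multimorphisms in constraint satisfaction (Cohen et al. 2006). Both properties are preserved by sums, by adding affine functions, and by shrinking the box.

**Lemma 3.1.**

*(i) Producers, consumers, and converters have the substitutes property.*

*(ii) An agent with the substitutes property has the median property.*

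*(iii) An agent that trades at most two goods has the median property.*

*Proof.* (i) Functions of one price are submodular. A converter's profit is a convex function of $ep_j-p_i$. The values of this argument at $p\wedge q$ and $p\vee q$ lie between its values at $p$ and $q$ and have the same sum. Convexity gives the claim.

(ii) Three replacements of a pair by its meet and join sort $p^1,p^2,p^3$ in every component. Hence,
$$V_a(p^{\min})+V_a(p^{\rm med})+V_a(p^{\max})\le\sum_lV_a(p^l).$$
By convexity, $2V_a(p^{\rm mid})\le V_a(p^{\min})+V_a(p^{\max})$.

(iii) We work in the plane. For any $v\in\mathbb R^2$, at least two of the three points satisfy $v_1p^l_1\le v_1p_1^{\rm med}$, and at least two satisfy $v_2p^l_2\le v_2p_2^{\rm med}$. One point satisfies both. Thus, no line strictly separates $p^{\rm med}$ from the three points, and $p^{\rm med}=\sum_l\alpha_lp^l$ is a convex combination. Then $p^{\rm mid}=\sum_l\frac{1-\alpha_l}2p^l$ is one as well, and (3) follows from convexity. □

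Part (iii) allows complements, such as a plant that produces heat and power jointly.

Now partition the agents into *blocks*. A good is *linking* if it is traded in more than one block, and *internal* otherwise. We regard block $n$ as a single agent with decision set $\prod_{a\in n}X_a$. Its net supply $z_n$ is the linking part of $\sum_{a\in n}z_a$, and its welfare is
$$w_n=\sum_{a\in n}w_a+\sum_{i\text{ internal}}\ \min_{p_i\in B_i}\ p_i\sum_{a\in n}z_{a,i}.$$
This function is continuous and concave, and $Z_n=\sum_{a\in n}Z_a$ is a valid volume.

**Lemma 3.2.** *The profit function $V_n$ is the minimum of $\sum_{a\in n}V_a$ over the internal prices. If all agents of the block have the substitutes property, or all have the median property, then so does the block. The market of blocks has the same function $W$ and the same volume as the original market. Its $\varepsilon$-equilibria become $\varepsilon$-equilibria of the original market when minimizing internal prices are added.*

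*Proof.* The first claim is the minimax theorem. For the second, extend the given two or three vectors of linking prices by minimizing internal prices and apply the inequality for $\sum_{a\in n}V_a$. All operations act componentwise, so each term on its left-hand side is at least the corresponding term for $V_n$. (For submodularity, this argument is due to Topkis 1978.) The remaining claims follow from the definitions and the first claim. □

For a continuous function $g$ on a box and a set $S$ of coordinates, let
$$g_S(p)=\min\{g(q):q\text{ in the box},\ q_i=p_i\text{ for all }i\in S\},$$
and write $g_{ij}=g_{\{i,j\}}$. Clearly, $g_{ij}\le g$. The next lemma is a converse. Its first part adapts the cut approximation of Devanur et al. (2013), and its second part is a quantitative form of the interpolation argument of Baker and Pixley (1975).

**Lemma 3.3.** *Let $g\ge0$ be a continuous function on a box with at least $2$ and at most $k$ coordinates. Then,*
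$$g(p)\le C\max_{i\ne j}g_{ij}(p) \tag{4}$$
*holds with $C=k^2$ if $g$ is submodular, and with $C=k^3$ if $g$ has the median property.*

*Proof.* Let $\gamma$ be the maximum in (4).

If $g$ is submodular, nonnegativity implies that $g(q\wedge q')$ and $g(q\vee q')$ are both at most $g(q)+g(q')$. Let $q^{ij}$ attain $g_{ij}(p)$. The vector $\bigwedge_{j\ne i}q^{ij}$ is at most $p$ and agrees with $p$ in coordinate $i$. Therefore,
$$p=\bigvee_i\bigwedge_{j\ne i}q^{ij},$$
and $g(p)\le k^2\gamma$.

If $g$ has the median property, we show $g_S(p)\le|S|^3\gamma$ by induction on $s=|S|\ge2$. The case $s=2$ is clear. For $s\ge3$, split $S$ into parts $S_1,S_2,S_3$ whose sizes differ by at most one, and let $q^l$ attain $g_{S\setminus S_l}(p)$. In every coordinate of $S$, two of these three vectors agree with $p$, and so does their median. By (3) and $g\ge0$,
$$g_S(p)\le\sum_lg(q^l)\le\gamma\sum_l(s-|S_l|)^3.$$
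For $s=3t$, $3t+1$, and $3t+2$, the difference $s^3-\sum_l(s-|S_l|)^3$ equals $3t^3$, $3t^3+3t^2-3t-1$, and $3t^3+6t^2-2$, respectively. All three are positive for $t\ge1$. □

Convexity alone does not imply (4). For $g(p)=|p_1+p_2+p_3|$ on $[-1,1]^3$, all $g_{ij}$ vanish at $(\frac14,\frac14,\frac14)$, whereas $g$ does not.

## 4. A Decomposition Method with a Horizon-Free Rate

We state the method for a general market. In the application, its agents are the time blocks.

**Assumption 2.** *Every agent has the median property and trades at most $k$ goods, where $k\ge2$.*

By adding untraded goods with price interval $\{0\}$, we may assume that $|E_a|\ge2$ for all agents. Let $C=k^2$ if all agents have the substitutes property, and $C=k^3$ otherwise. For $\varepsilon\in(0,1)$, set
$$\delta=\frac1{4C},\qquad\lambda=1-\delta,\qquad\eta=\frac{\delta\varepsilon}{12}.$$
We use one grid of quantities and one of price deviations,
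$$\mathcal R=\{0\}\cup\{\pm2^{-u}:2^{-u}\ge\eta/2\},\qquad\mathcal P=\{0\}\cup\{\pm2\lambda^u:2\lambda^u\ge\eta/2\},$$
where $u$ ranges over the nonnegative integers. A *round* maps the current pair $(\bar x,\bar p)$ to a new pair $(x^+,p^+)$ in three steps.

**Step 1 (local problems).** For all distinct $i,j\in E_a$, all $r\in Z_a\mathcal R$, and all $\tau\in(\bar p_j+\mathcal P)\cap B_j$, agent $a$ solves
$$\max_{y\in X_a}\ \min_{q\in B,\ q_j=\tau}\ w_a(y)+q^\top\bigl(z_a(y)-z_a(\bar x_a)\bigr)-rq_i \tag{5}$$
up to an error of $\eta Z_a$. Let $Y_a$ consist of these solutions and $\bar x_a$. The agent reports $(w_a(y),z_a(y))$ for all $y\in Y_a$.

For the box $[-1,1]^E$, Problem (5) asks the agent to deliver $r$ more units of good $i$, to trade good $j$ freely at price $\tau$, and to keep all other quantities fixed. Deviations from the requested quantities cost one per unit.

**Step 2 (master problem).** For probability vectors $\theta_a$ on $Y_a$, let
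$$\hat L(\theta,p)=\sum_a\sum_{y\in Y_a}\theta_{a,y}\bigl(w_a(y)+p^\top z_a(y)\bigr).$$
The coordinator solves this linear saddle-point problem approximately. It finds $\hat\theta$ and $\hat p\in B$ with
$$\max_\theta\hat L(\theta,\hat p)-\min_{p\in B}\hat L(\hat\theta,p)\le\eta Z. \tag{6}$$

**Step 3 (update).** Set
$$x_a^+=\sum_{y\in Y_a}\hat\theta_{a,y}\,y,\qquad p^+=\bar p+2\delta\lambda(\hat p-\bar p).$$

For the analysis, fix an agent $a$ and define
$$\ell_y(p)=w_a(y)-w_a(\bar x_a)+p^\top\bigl(z_a(y)-z_a(\bar x_a)\bigr),\qquad g_a=\max_{y\in X_a}\ell_y,\qquad\hat g_a=\max_{y\in Y_a}\ell_y.$$
Here, $g_a(p)$ is the profit that the agent forgoes by staying at $\bar x_a$, and $\hat g_a(p)$ is the part of it that the coordinator sees. We have $0\le\hat g_a\le g_a$. The key lemma gives a reverse bound after moving the prices slightly toward $\bar p$.

**Lemma 4.1.** *Suppose Assumption 2 holds. Let $p\in B$ and $p'=\lambda p+\delta\bar p$. Then,*
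$$2\delta\,g_a(p')\le\hat g_a(p)+\delta\,g_a(\bar p)+5\eta Z_a.$$

*Proof.* We drop the index $a$, scale the agent so that $Z_a=1$, and consider only the prices in $E_a$. The function $g$ differs from $V_a$ by an affine function, so Lemma 3.3 applies to it. Since $2\delta C=1/2$, it suffices to prove
$$g_{ij}(p')\le2\hat g(p)+2\delta g(\bar p)+9\eta \tag{7}$$
for all $i\ne j$. The functions $g$, $\hat g$, and $g_{ij}$ are convex, nonnegative, and $1$-Lipschitz in each coordinate.

*Prices on a grid line.* Let $q\in B$ with $q_j\in\bar p_j+\mathcal P$. We claim that some $y\in Y_a$ satisfies
$$\ell_y(q)\ge\tfrac12g_{ij}(q)-3\eta. \tag{8}$$
For $s\in B_i$, let $f(s)$ be the value of $g_{ij}$ when good $i$ has price $s$ and good $j$ has price $q_j$. Let $\rho\in[-1,1]$ be a subgradient of $f$ at $q_i$.

If $|\rho|\ge\eta$, there is a $t\in[1/2,1]$ with $r=t\rho\in\mathcal R$. As $f\ge0$, we obtain
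$$f(s)\ge tf(s)\ge tf(q_i)+r(s-q_i).$$
If $|\rho|<\eta$, we take $r=0$ and have $f(s)\ge f(q_i)-2\eta$. In both cases,
$$\min_{s\in B_i}\bigl(f(s)-rs\bigr)\ge\tfrac12f(q_i)-rq_i-2\eta.$$
By the minimax theorem, the left-hand side is the optimal value of (5) for $(i,j,r)$ and $\tau=q_j$, less the constant $w_a(\bar x_a)$. The computed solution $y$ of that problem therefore satisfies
$$\ell_y(q)-rq_i\ge\tfrac12f(q_i)-rq_i-3\eta,$$
which is (8).

*Moving along a ray.* Suppose that $p_j=\bar p_j$ or $|p_j-\bar p_j|\ge\eta$. By the choice of $\mathcal P$, there is a $\mu\in[\lambda,1]$ such that $q=\mu p+(1-\mu)\bar p$ satisfies $q_j\in\bar p_j+\mathcal P$. Take $y$ from (8). As $\ell_y$ is affine,
$$g_{ij}(q)\le2\ell_y(q)+6\eta\le2\mu\,\hat g(p)+2(1-\mu)\,g(\bar p)+6\eta.$$
With $\alpha=\lambda/\mu\le1$, we have $p'=\alpha q+(1-\alpha)\bar p$. Convexity of $g_{ij}$ and $g_{ij}\le g$ yield
$$g_{ij}(p')\le2\lambda\,\hat g(p)+(1+\alpha-2\lambda)\,g(\bar p)+6\eta\le2\hat g(p)+2\delta g(\bar p)+6\eta.$$

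*Small deviations.* If $0<|p_j-\bar p_j|<\eta$, replace $p_j$ by $\bar p_j$. This changes each of $\hat g(p)$ and $g_{ij}(p')$ by at most $\eta$, so the previous case gives (7). □

The scalar $\mu$ in this proof depends on the pair of goods, but the point $p'$ does not. We can therefore add the inequalities of all agents, which gives the main result.

**Theorem 4.2.** *Suppose Assumption 2 holds and let $\varepsilon\in(0,1)$. From any starting pair, the method reaches an $\varepsilon$-equilibrium after*
$$\lceil4C\ln(2/\varepsilon)\rceil$$
*rounds, where $C=k^2$ if all agents have the substitutes property and $C=k^3$ otherwise. In each round, every agent solves $O(k^2C\log^2(k/\varepsilon))$ mutually independent problems of the form (5).*

*Proof.* Consider one round. Let $s(p)=L(\bar x,p)-W(\bar x)$, which is affine and nonnegative on $B$. Define the convex function
$$H(p)=D(p)-W(\bar x)=s(p)+\sum_ag_a(p).$$
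The current gap is $G=H(\bar p)$.

Concavity of the $w_a$ gives $\hat L(\hat\theta,p)\le L(x^+,p)$ for all $p$. Moreover, $\max_\theta\hat L(\theta,\hat p)=L(\bar x,\hat p)+\sum_a\hat g_a(\hat p)$. Hence, (6) implies
$$s(\hat p)+\sum_a\hat g_a(\hat p)\le W(x^+)-W(\bar x)+\eta Z. \tag{9}$$

Let $p'=\lambda\hat p+\delta\bar p$. As $s$ is affine and nonnegative, $2\delta s(p')\le s(\hat p)+\delta s(\bar p)$. We add to this the inequalities of Lemma 4.1 for all agents and use (9) to obtain
$$2\delta H(p')\le W(x^+)-W(\bar x)+\delta G+6\eta Z.$$
Since $p^+=(1-2\delta)\bar p+2\delta p'$, convexity gives $H(p^+)\le(1-2\delta)G+2\delta H(p')$. Subtracting $W(x^+)-W(\bar x)$ yields
$$D(p^+)-W(x^+)\le(1-\delta)G+6\eta Z.$$

The initial gap is at most $Z$. After $R$ rounds, the gap is thus at most
$$(1-\delta)^RZ+6\eta Z/\delta\le\bigl(\exp(-\delta R)+\varepsilon/2\bigr)Z,$$
which proves the bound on the rounds. Finally, an agent has fewer than $k^2$ ordered pairs of goods, and we have $|\mathcal R|=O(\log(1/\eta))$ and $|\mathcal P|=O(C\log(1/\eta))$. □

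Finite precision suffices for the reports. Rounding each reported number to within $\eta Z_a/(4k+4)$ changes $\hat L$ by at most $\eta Z/4$. Solving the rounded master problem to accuracy $\eta Z/2$ then gives (6). Each number, measured in units of $Z_a$, thus needs $O(\log(k/\varepsilon))$ bits.

**Corollary 4.3.** *Suppose Assumption 1 holds, and split the horizon of the storage market into any number of intervals. Then, $\lceil16K^2\ln(2/\varepsilon)\rceil$ rounds, followed by a local computation of the internal prices, yield an $\varepsilon$-equilibrium. In each round, every block solves $O(K^4\log^2(2K/\varepsilon))$ local problems.*

*Proof.* The linking goods of a block are among the storage contents in its first period and in the first period of the next block. There are at most $2K$ of them. By Lemmas 3.1 and 3.2, every block has the substitutes property. Apply Theorem 4.2 with $k=2K$ and extend the prices by Lemma 3.2. □

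Multiplicity of equilibria therefore does not slow the method down. Grübel et al. (2019) suggest strictly convex storage models as a way to restore uniqueness. By Proposition 2.1, a $\beta$-strongly convex operating cost makes the corresponding decisions converge as well, and the number of rounds depends only logarithmically on $1/\beta$.

The computed prices also allow us to treat long-run investment. Let the capacities of producers and converters be nonnegative linear functions of an investment vector $\kappa\in[0,1]^\nu$. Choose the consumers' capacities and the volume $Z$ to be valid for all $\kappa$, and let the investment cost $I(\kappa)\in[0,Z/2]$ be linear. The long-run welfare $F(\kappa)=W^*(\kappa)-I(\kappa)$ is concave and varies by at most $Z$.

**Corollary 4.4.** *Suppose Assumption 1 holds. Then, $O(\nu K^2\log^2(2/\varepsilon))$ rounds suffice to find an investment $\kappa$ with $F(\kappa)\ge\max F-2\varepsilon Z$.*

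*Proof.* We use the center-of-gravity method, starting with the cube. At the center of gravity $\kappa$ of the current set, compute an $\varepsilon$-equilibrium with prices $p$. Let $U(\kappa')$ be the value of $D(p)$ under the investment $\kappa'$, less $I(\kappa')$. Then $U$ is concave, $U\ge F$, and $U(\kappa)\le F(\kappa)+\varepsilon Z$. One more round collects $U(\kappa)$ and a supergradient $v$ of $U$ at $\kappa$. We discard all $\kappa'$ with $v^\top(\kappa'-\kappa)\le0$. They satisfy $F(\kappa')\le U(\kappa)$.

A half-space containing the center of gravity of a convex body contains at least a third of its Lebesgue measure (Grünbaum 1960). After $O(\nu\log(2/\varepsilon))$ steps, we have therefore discarded a point of $(1-\varepsilon)\kappa^*+\varepsilon[0,1]^\nu$, where $\kappa^*$ maximizes $F$. By concavity, its value is at least $\max F-\varepsilon Z$. The visited point with the largest recorded value $U(\kappa)$ proves the claim. □

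## 5. Parallel Complexity

The master problem grows with the number of blocks, and the local problems grow with their length. Both can be kept small, because Problem (5) is again a market.

Call a market *staged* if its agents are grouped into $T$ periods such that:

- every good is traded in one period or in two consecutive periods;
- two consecutive periods share at most $K\ge1$ goods;
- every period has at most $m$ agents, decision variables, and goods.

We count arithmetic operations on real numbers, including comparisons and square roots. *Work* is their total number and *depth* is the parallel time.

**Assumption 3.** *The functions $w_a$ and $z_a$ can be evaluated with $m^{O(1)}$ operations. For the market formed by one period, with any smaller price box and any constants added to the net supplies, an $\varepsilon$-equilibrium can be computed with $(m\log(2/\varepsilon))^{O(1)}$ operations.*

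We use the following property of the ellipsoid method (Nemirovski and Yudin 1983). It minimizes a convex function on a box or a product of simplices, up to $\varepsilon$ times the variation of the function, with a number of operations and subgradient evaluations that is polynomial in the dimension and in $\log(1/\varepsilon)$. Applied to $-W$ and $D$, it verifies Assumption 3 for storage markets with affine inverse demands and linear or quadratic costs.

**Theorem 5.1.** *Consider a staged market with $T\ge2$ periods that satisfies Assumption 3 and whose agents have the median property. Let $\varepsilon\in(0,1)$ and $h=K+\log_2(2T/\varepsilon)$. An $\varepsilon$-equilibrium can be computed deterministically with depth $\Phi$ and work $T\Phi$, where*
$$\Phi=(mh)^{O(1)}\,2^{O(\sqrt{\log T\,\log h})}.$$
*In particular, if $K$, $m$, and $\log(1/\varepsilon)$ are at most $T^{o(1)}$, then the work is $T^{1+o(1)}$ and the depth is $T^{o(1)}$.*

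*Proof.* Let $J=\lceil\sqrt{\log T/\log h}\,\rceil$ and $N=\lceil T^{1/J}\rceil$. We describe a recursive procedure that finds an $\varepsilon'$-equilibrium of a staged market with at most $N^l$ periods. For $l=0$, it uses Assumption 3. Otherwise, it forms at most $N$ blocks of at most $N^{l-1}$ consecutive periods and runs the method of Section 4 with $k=2K$ and accuracy $\varepsilon'/2$. Assumption 2 holds by Lemma 3.2, and Assumption 3 supplies starting decisions.

To solve (5) for block $n$, consider the market formed by its agents. Fix the price of good $j$ at $\tau$, and add each component of the vector $-z_n(\bar x_n)-r\mathbf 1_i$ to the net supply of one agent that trades the good. Untraded goods with price zero can be ignored. This market is staged and its agents have the median property. Its function $W$ is the objective of (5), and its volume is at most
$$Z_n+2(Z_n/2+Z_n)=4Z_n.$$
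A recursive call with accuracy $\eta/4$ therefore solves (5) as required.

After the last round, we make one more call per block, with all linking prices fixed at their final values and with accuracy $\varepsilon'/2$. Its internal prices satisfy $\sum_{a\in n}V_a\le V_n+\varepsilon'Z_n/2$. Together with the result of the last round, they form an $\varepsilon'$-equilibrium.

It remains to count operations. The accuracy parameter shrinks by a factor $O(K^3)$ per level. The logarithm of its inverse is thus $h^{O(1)}$ on all $J$ levels. By Theorem 4.2, each call makes $h^{O(1)}$ recursive calls per block, in $h^{O(1)}$ consecutive batches of independent calls. Each period consequently takes part in $h^{O(J)}$ calls.

A master problem is solved with $(Nh)^{O(1)}$ operations by applying the ellipsoid method to each of the two terms in (6). The reports and the convex combinations take $(mh)^{O(1)}$ operations per period and call. They have depth $(mh)^{O(1)}$ because $\log_2T\le h$.

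The depth is therefore at most $h^{O(J)}(Nmh)^{O(1)}$, and the work is at most $T$ times this quantity. The choice of $J$ and $N$ gives the claim. □

## 6. Conclusion

We showed that the time blocks of a convex storage market can be coordinated at a linear rate that depends only on the number of storages. In the sense of worst-case complexity, this answers the closing question of Grübel et al. (2019) for their model. The same holds for all markets built from substitutes and two-good technologies, with the number of linking goods per block in place of the number of storages.

Several questions remain. We make no claim about practical running times, since the full grids contain many local problems. An implementation would presumably generate columns selectively and keep useful ones between rounds. We also do not know the best dependence on $K$. Finally, DC load flow constraints and ramping limits tie three or more goods together, so that inequality (4) can fail, and our analysis does not apply to them.

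## References

Axiotis, K., A. Karczmarz, A. Mukherjee, P. Sankowski, and A. Vladu (2021). "Decomposable submodular function minimization via maximum flow." arXiv:2103.03868.

Baker, K. A. and A. F. Pixley (1975). "Polynomial interpolation and the Chinese remainder theorem for algebraic systems." In: *Mathematische Zeitschrift* 143.

Boley, D. (2013). "Local linear convergence of the alternating direction method of multipliers on quadratic or linear programs." In: *SIAM Journal on Optimization* 23.

Cohen, D. A., M. C. Cooper, P. G. Jeavons, and A. A. Krokhin (2006). "The complexity of soft constraint satisfaction." In: *Artificial Intelligence* 170.

Cole, R. and L. Fleischer (2008). "Fast-converging tatonnement algorithms for one-time and ongoing market problems." In: *Proceedings of STOC*.

Dantzig, G. B. and P. Wolfe (1960). "Decomposition principle for linear programs." In: *Operations Research* 8.

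Devanur, N. R., S. Dughmi, R. Schwartz, A. Sharma, and M. Singh (2013). "On the approximation of submodular functions." arXiv:1304.4948.

Dong, S., H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye (2022). "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity." arXiv:2208.03811.

Dong, S., Y. T. Lee, and G. Ye (2021). "A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path." In: *Proceedings of STOC*.

Giselsson, P. and S. Boyd (2017). "Linear convergence and metric selection for Douglas-Rachford splitting and ADMM." In: *IEEE Transactions on Automatic Control* 62.

Grübel, J., T. Kleinert, V. Krebs, G. Orlinskaya, L. Schewe, M. Schmidt, and J. Thürauf (2019). "On electricity market equilibria with storage: Modeling, uniqueness, and a distributed ADMM." Preprint of July 25, 2019.

Grünbaum, B. (1960). "Partitions of mass-distributions and of convex bodies by hyperplanes." In: *Pacific Journal of Mathematics* 10.

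Jiang, S., L. Li, A. Sidford, and C. Zhang (2026). "Two-sparse finite-sum optimization." arXiv:2612.06765.

Milgrom, P. and B. Strulovici (2009). "Substitute goods, auctions, and equilibrium." In: *Journal of Economic Theory* 144.

Na, S., S. Shin, M. Anitescu, and V. M. Zavala (2022). "On the convergence of overlapping Schwarz decomposition for nonlinear optimal control." In: *IEEE Transactions on Automatic Control* 67.

Nemirovski, A. S. and D. B. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.

Nesterov, Y. and A. Nemirovskii (1994). *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM.

Sasanpour, S., M. Wetzel, K.-K. Cao, H. C. Gils, and A. Ramos (2025). "Accelerating stochastic energy system optimization models: Temporally split Benders decomposition." arXiv:2508.10789.

Sion, M. (1958). "On general minimax theorems." In: *Pacific Journal of Mathematics* 8.

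Topkis, D. M. (1978). "Minimizing a submodular function on a lattice." In: *Operations Research* 26.

Wentges, P. (1997). "Weighted Dantzig-Wolfe decomposition for linear mixed-integer programming." In: *International Transactions in Operational Research* 4.
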